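# An Exact Theory of Model-Free Early Stopping in Restarts, Hyperparameter Search, and Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping saves compute by abandoning unpromising runs, but the best stopping rule depends on a distribution of runs that is rarely known. We determine how much additional budget this ignorance costs. Our main theorem concerns stochastically monotone score processes and log-concave exponential-family bandits. It shows that, once the number of runs allowed to reach each depth is fixed, keeping the top-ranked runs is optimal among all adaptive policies, in every model at once. For monotone runs, the smallest budget that matches every informed policy of budget $n$ is exactly $\sum_{k\le n}\lfloor n/k\rfloor$. With geometric checkpoints, Hyperband's most aggressive bracket is exactly optimal. Without monotonicity, the smallest budget is $n(n+1)/2$. For $K$-armed bandits, a Successive Rejects schedule with at most $n(\ln K+2)$ samples stochastically dominates every $n$-sample algorithm that knows the means up to their order, and the leading constant is sharp. Finally, for monotone runs we extend the universal restart theorem of Luby, Sinclair, and Zuckerman to rules that read intermediate scores, again with the optimal leading constant.

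## 1. Introduction

Many learning systems launch independent runs, watch an intermediate score, and stop the runs that look poor. Examples include randomized solvers (Kautz et al., 2002), hyperparameter search (Li et al., 2018), and language-model agents supervised by restart monitors (Jain & Vedam, 2026). Pure exploration in bandits has the same form, with the sum of an arm's rewards as its score.

The cost of not knowing the distribution of runs is understood when there are no scores. Luby et al. (1993) give one restart schedule that comes within a logarithmic factor of the best schedule for every distribution. When scores are available, an optimal policy can be computed from the distribution (Streeter, 2019), and it can be quadratically faster than any schedule that ignores them. To our knowledge, it has remained open whether a model-free policy can compete with this stronger benchmark.

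A related question arises in practice. Hyperband hedges over many elimination schedules, yet its most aggressive one is usually the best (Li et al., 2018; Aziz et al., 2018). Existing explanations assume i.i.d. rewards and lose several logarithmic factors, so they do not cover learning curves.

We approach both questions through the *widths* of a policy, meaning the numbers of runs that reach each depth. Our results are as follows.

**Ranking is optimal for given widths** (Theorem 5.1). A beam that keeps the top-ranked runs is at least as good as every policy obeying the same width limits. The competitor may know the model, explore depth-first, and resume old runs.

**The price of an unknown model** (Theorems 5.2, 5.3 and 5.5). Matching every informed policy of budget $n$, with no loss in accuracy or confidence, takes the following budget.

- **Monotone runs:** exactly $\sum_{k\le n}\lfloor n/k\rfloor=n\ln n+O(n)$.
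- **Bandits:** at most $n(2+\ln\min\{K,n\})$. For Gaussian rewards and $n\ge K\ln K$, at least $n(\ln K-5)$.
- **Arbitrary runs:** exactly $n(n+1)/2$.

**Universal restarts with feedback** (Theorem 6.2). Suppose the best informed policy solves a monotone problem in expected time $\mu$. One model-free policy, which never resumes a run, solves it in expected time $(1+o(1))\mu\ln\mu$. No policy guarantees less than $\mu\ln\mu-\mu$.

## 2. Related Work

**Restarts and optimal early stopping.** Without scores, Luby et al. (1993) prove an upper bound of $192\mu(\log_2\mu+5)$ and a lower bound of $\frac18\mu\log_2\mu$. Our lower bounds for monotone runs use their type of hard instance. Kautz et al. (2002) and Streeter (2019) study rules that use observations, given a known or estimated model. The informed problem is an index problem of the kind solved by Dumitriu et al. (2003). Quantile-based stopping is widely used, for example in the median stopping rule (Golovin et al., 2017).

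**Elimination algorithms.** The harmonic schedule we analyze is essentially Successive Rejects (Audibert et al., 2010). Its geometric version is Successive Halving (Karnin et al., 2013; Jamieson & Talwalkar, 2016). Carpentier & Locatelli (2016) show that a factor of order $\log K$ in the fixed-budget error exponent is unavoidable; see also Degenne (2023). Our Gaussian lower bound sharpens their method of moving one arm to the top.

For very many arms, Aziz et al. (2018) state a guarantee for the most aggressive bracket under a stochastic-order assumption on rewards. Katz-Samuels & Jamieson (2020), Zhao et al. (2023), and Pilliat (2025) give further instance-dependent bounds. These results are expressed through complexity measures and hold up to constant or polylogarithmic factors. We compare the distribution of the output directly with that of the optimal policy.

**Optimality of natural selection rules.** Choosing the largest sufficient statistic is classically optimal after equal sampling (Bahadur & Goodman, 1952; Eaton, 1967). The closest earlier result is that of Gupta & Miescke (1984), who treat stage-by-stage elimination with prescribed subset sizes in log-concave exponential families. Yang (2025) proves a stage-by-stage statement for processes with independent increments. Our exchange lemma adapts such arguments to histories in which runs have unequal depths. The new step is to cover fully adaptive policies, which turns an optimality property of selection rules into a comparison between budgets.

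## 3. Preliminaries and Problem Statement

### 3.1 Early Stopping as Sequential Search

Each *item* $i$, a run or an arm, has hidden scores $X_{i,1},\dots,X_{i,R}$, with $X_{i,0}=0$. Higher scores are better. Items start at level $0$. Advancing an item from level $k-1$ to level $k$ costs $c_k>0$ and reveals $X_{i,k}$. Write $t_k=c_1+\dots+c_k$ and $t_0=0$. *Unit costs* means $c_k=1$ for all $k$.

A *policy* repeatedly chooses an item to advance, using its observations and independent randomness, and eventually stops. If $M_k$ items reach level $k$, its cost is $\sum_k c_kM_k$. It has *budget* $n$ if this cost never exceeds $n$.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. A set $U$ is an *upper set* if $x\in U$ and $y\ge x$ imply $y\in U$. Every ranking breaks ties by a fresh uniformly random order.

### 3.2 The Price of an Unknown Model

A *model* specifies the law of the scores and a utility for the outcome of the search.

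**Definition 3.1 (Universality).** A policy is *$n$-universal* for a class of models if, in every model of the class, its expected utility is at least that of every policy with budget $n$. The *price* $B^\star(n)$ is the least budget of an $n$-universal policy.

The competitor may be designed for the particular model. The universal policy must be the same for the whole class.

## 4. The Width Framework

### 4.1 Modeling Scores

We consider two classes of models.

**Assumption 4.1 (Monotone runs).** There is an unlimited supply of i.i.d. runs. The scores of a run form a Markov chain on $(-\infty,\infty]$ with kernels $P_1,\dots,P_R$. For every $k$ and upper set $U$, the map $x\mapsto P_k(x,U)$ is nondecreasing. The state $\infty$, meaning *solved*, is absorbing.

The utility is $u(Y_1,\dots,Y_R)$, where $u$ is bounded, measurable, and coordinatewise nondecreasing. Here $Y_k$ is the best score observed at level $k$, or $-\infty$ if there is none.

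Intuitively, a run that is ahead now has stochastically better prospects. This covers every recursion $X_k=f_k(X_{k-1},Z_k)$ with independent noise and $f_k$ nondecreasing in its first argument. Curves may cross arbitrarily often, and no convergence rate or tail bound is needed. The setting of Luby et al. (1993) is the case of scores in $\{0,\infty\}$.

**Assumption 4.2 (Arms).** There are $K$ arms, whose parameters $\theta_1,\dots,\theta_K$ are a fixed list in uniformly random order. Given the parameters, rewards are independent, and those of arm $i$ have density $h(y)e^{\theta_i y-\psi(\theta_i)}$. The function $h$ is a log-concave probability density on $\mathbb R$, or a log-concave mass function supported on an interval of $\mathbb Z$.

Advancing to level $k$ draws $c_k\in\mathbb N$ rewards, and the score is the sum of all the arm's rewards so far. The policy recommends an arm $\hat\imath$ and receives $u(\theta_{\hat\imath})$, where $u$ is bounded and nondecreasing.

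Bernoulli, Poisson, exponential, and common-variance Gaussian rewards all qualify. The mean increases with $\theta$. The random order lets a competitor know the list of means while hiding which arm has which mean.

### 4.2 Defining Widths and Beams

**Definition 4.3 (Beam).** Let $m=(m_1,\dots,m_R)$ be nonincreasing nonnegative integers. For arms, require $m_1\le K$ and $m_R\ge1$.

A policy *fits* $m$ if $M_k\le m_k$ always holds for all $k$. For arms, it must also recommend an arm at level $R$.

The policy $\mathrm{Beam}(m)$ advances the $m_k$ best items at level $k-1$, for $k=1,\dots,R$ in turn. For arms, it then recommends the best arm at level $R$.

A budget limits the widths. Each item that reaches level $k$ has cost at least $t_k$, so every policy with budget $n$ satisfies

$$M_k\le\lfloor n/t_k\rfloor\qquad\text{for all }k. \tag{1}$$

## 5. The Price of an Unknown Model under a Fixed Budget

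### 5.1 Optimality of Ranking

**Theorem 5.1 (Ranking is optimal for given widths).** Under Assumption 4.1 or Assumption 4.2, the expected utility of $\mathrm{Beam}(m)$ is at least that of every policy that fits $m$.

The proof is in Appendix A.2. Given any partial search, complete it by filling the remaining places greedily, from the lowest level upward. This completion never uses a deep observation to make a shallow decision. An early move by the competitor can therefore be postponed until its level is processed. At that point it either agrees with the greedy choice or displaces a better-ranked item. Hence the value of the completion is a supermartingale along every policy.

Combining this theorem with (1) gives a universal policy, and its budget cannot be reduced at all.

**Theorem 5.2 (Exact price for monotone runs).** Under Assumption 4.1, the beam with $m_k=\lfloor n/t_k\rfloor$ is $n$-universal, and

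$$B^\star(n)=\sum_{k=1}^R c_k\left\lfloor \frac n{t_k}\right\rfloor .$$

The lower bound holds even if the only objective is to find a solved run.

The proof is in Appendix A.3. With unit costs and $R\ge n$, the price is $n\ln n+O(n)$.

Now take checkpoints $t_k=b^{k-1}$ for an integer $b\ge2$, and let $n=b^{R-1}$. The widths are $n,n/b,\dots,1$, which is Hyperband's most aggressive bracket with training resumed from checkpoints. This bracket matches every informed policy of budget $n$ that uses the same checkpoints, and no cheaper policy does.

### 5.2 Concrete Analysis with Stochastic Bandits

Take unit costs and $R=n$, and define the *harmonic beam* by

$$m_k=\min\{K,\ 1+\lfloor n/k\rfloor\}. \tag{2}$$

Equivalently, when $j\ge2$ arms remain, bring each to $\lfloor n/(j-1)\rfloor$ samples and reject the empirically worst.

**Theorem 5.3 (Instance-wise dominance in bandits).**

1. Under Assumption 4.2, the harmonic beam uses
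$$n+\sum_{j=1}^{K-1}\lfloor n/j\rfloor\ \le\ n\bigl(2+\ln\min\{K,n\}\bigr)$$
samples. For every instance, every algorithm $\mathcal A$ with budget $n$, and every $z$,
$$\mathbb P_{\rm beam}[\theta_{\hat\imath}\ge z]\ \ge\ \mathbb P_{\mathcal A}[\theta_{\hat\imath}\ge z].$$
2. Suppose instead that infinitely many arms have parameters drawn i.i.d. from an arbitrary reservoir, which $\mathcal A$ may know. The same inequality holds for the harmonic beam with $K=n+1$.
3. For unit-variance Gaussian rewards, $K\ge3$, and $n\ge K\ln K$,
$$\ln K-5\ \le\ B^\star(n)/n\ \le\ \ln K+2.$$
The lower bound places no limit on the number of samples per arm.

The proof is in Appendix A.4. The first two parts are non-asymptotic and include budgets too small to sample every arm. They compare simple regret, best-arm error, and $\varepsilon$-good-arm error for all $\varepsilon$ simultaneously. The lower bound uses instances with very small error probabilities, so it concerns matching the competitor at every confidence level.

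**Remark 5.4 (The original Successive Rejects).** Any beam at least as wide as (2) has the same dominance property. With budget $T$, Successive Rejects removes one of $j$ remaining arms after at least $(T-K)/(j\,\overline{\log}K)$ samples each, where $\overline{\log}K=\frac12+\sum_{i=2}^K 1/i$. Since $2/j\ge1/(j-1)$, it is $n$-universal once $T\ge K+2n\,\overline{\log}K$.

### 5.3 Theoretical Comparison: Monotone vs. Arbitrary Scores

Without monotonicity, a score can be informative while its rank is useless.

**Theorem 5.5 (Exact price for arbitrary runs).** Take unit costs and $R\ge n$, and remove the monotonicity condition on the kernels from Assumption 4.1. Then $B^\star(n)=n(n+1)/2$.

The proof is in Appendix A.5. In this class, a policy that ignores all scores attains the optimal price. Monotonicity reduces the overhead from about $n/2$ to about $\ln n$.

## 6. Online Restarts without a Budget

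The beam needs a budget and must pause many runs. We now remove both requirements. Take unit costs and $R=\infty$, and measure the time until the first solved run.

### 6.1 The Informed Benchmark

A *stopping rule* $\tau$ is a possibly randomized stopping time of one run, with $0<\mathbb E\tau<\infty$. By Wald's identity, repeating $\tau$ until it ends in a solution takes expected time $\mathbb E\tau/\mathbb P[X_\tau=\infty]$. Define

$$\mu=\inf_\tau\frac{\mathbb E\tau}{\mathbb P[X_\tau=\infty]}.$$

**Lemma 6.1 (Restarting is optimal; cf. Streeter, 2019).** Every policy, including one that resumes runs, has expected time to solution at least $\mu$.

Appendix B.1 gives the short proof. This benchmark can be far smaller than the score-free one. Suppose the first score identifies a fraction $1/n$ of runs that are solved at level $n$, and the other runs are never solved. Then $\mu<2n$, whereas ignoring the scores takes expected time at least $n^2$.

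### 6.2 A Universal Rule with the Optimal Constant

**Theorem 6.2 (Universal restarts with feedback).** There is one policy, which never resumes an abandoned run, whose expected time to solution under Assumption 4.1 is at most

$$(1+o(1))\,\mu\ln\mu\qquad\text{as }\mu\to\infty,$$

uniformly over models. Conversely, for every policy and every $\mu>1$, there is a monotone model with benchmark $\mu$ in which the policy's expected time is at least $\mu\ln\mu-\mu$.

The construction and proof are in Appendices B.2–B.4. The policy learns score thresholds under which a run reaches level $k$ with probability about $1/k$. Such a run costs about $\ln\mu$ on average. By Markov's inequality, it is at least as likely to reach each level as a run that is started with probability $1/\mathbb E\tau$ and then stopped by $\tau$. Monotonicity converts this comparison into a success probability of about $1/\mu$ or more.

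## 7. Conclusion and Future Work

For prescribed widths, ranking is optimal without any knowledge of the model. The remaining cost of ignorance comes from covering all the widths that an informed policy might use. This gives exact prices for monotone and arbitrary runs, the budget ratio for Gaussian bandits up to an additive constant, and a sharp universal restart theorem with feedback.

Our results for runs require the current score to summarize a run's prospects. Real learning curves may also depend on a slope or on other hidden variables. Determining the price for approximately monotone or partially ordered scores remains open, as does the second-order term in Theorem 6.2.

## References

- Audibert, J.-Y., Bubeck, S., and Munos, R. Best arm identification in multi-armed bandits. *COLT*, 2010.
- Aziz, M., Jamieson, K., and Aslam, J. Pure-exploration for infinite-armed bandits with general arm reservoirs. arXiv:1811.06149, 2018.
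- Bahadur, R. R. and Goodman, L. A. Impartial decision rules and sufficient statistics. *Ann. Math. Statist.*, 1952.
- Carpentier, A. and Locatelli, A. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.
- Cérou, F. and Guyader, A. Adaptive multilevel splitting for rare event analysis. *Stoch. Anal. Appl.*, 2007.
- Degenne, R. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.
- Dumitriu, I., Tetali, P., and Winkler, P. On playing golf with two balls. *SIAM J. Discrete Math.*, 2003.
- Eaton, M. L. Some optimum properties of ranking procedures. *Ann. Math. Statist.*, 1967.
- Golovin, D., Solnik, B., Moitra, S., Kochanski, G., Karro, J., and Sculley, D. Google Vizier: A service for black-box optimization. *KDD*, 2017.
- Gupta, S. S. and Miescke, K. J. Sequential selection procedures: A decision theoretic approach. *Ann. Statist.*, 1984.
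- Jain, S. and Vedam, V. N. Monitor accuracy isn't the answer: A decision-value framework for evaluating AI agent restart monitors. arXiv:2610.36544, 2026.
- Jamieson, K. and Talwalkar, A. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.
- Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- Katz-Samuels, J. and Jamieson, K. The true sample complexity of identifying good arms. *AISTATS*, 2020.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Kautz, H., Horvitz, E., Ruan, Y., Gomes, C., and Selman, B. Dynamic restart policies. *AAAI*, 2002.
- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.
- Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.*, 1993.
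- Pilliat, E. Adaptive algorithms for infinitely many-armed bandits: A unified framework. arXiv:2510.27319, 2025.
- Streeter, M. Bayes optimal early stopping policies for black-box optimization. arXiv preprint, 2019.
- Yang, H. Greedy selection under independent increments: A toy model analysis. arXiv preprint, 2025.
- Zhao, Y., Stephens, C., Szepesvári, C., and Jun, K.-S. Revisiting simple regret: Fast rates for returning a good arm. *ICML*, 2023.

## A. Proofs from Section 5

All score sequences are drawn in advance. Unopened runs are interchangeable, so we may assume that they are opened in the order $1,2,\dots$. A history determines each item's current level $\ell_a$ and current score $x_a$.

*Stage $k$ with quota $r_k$* advances the $r_k$ best items currently at level $k-1$, or all of them if there are fewer. For arms, stage $R$ is followed by recommending the best arm at level $R$. If there is none, we set the utility to $0$; this case does not arise in Appendix A.2.

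### A.1 Preliminary Lemma

**Lemma A.1 (Exchange).** Suppose Assumption 4.1 or 4.2 holds. Fix a history and two items $i,j$ at the same level $k$, with $x_j\ge x_i$.

(a) Let $k<R$. Fix a set $A$ of other items at level $k$, and fix quotas for stages $k+2,\dots,R$. Let $Q(a)$ be the conditional expected utility of advancing $A\cup\{a\}$ and then performing those stages. Then $Q(j)\ge Q(i)$.

(b) For arms with $k=R$, the posterior mean of $u(\theta_j)$ is at least that of $u(\theta_i)$.

*Proof for runs.* Say that one multiset *dominates* another of the same size if it is at least as large coordinatewise after sorting. Equivalently, some bijection pairs each of its elements with one that is no larger. Domination is preserved by adding the same elements to both multisets, and by keeping the $r$ largest of each.

The scores of $A\cup\{j\}$ dominate those of $A\cup\{i\}$. Pair them accordingly. Generate the next scores of each pair by applying the two quantile functions to a common uniform variable, independently across pairs. By Assumption 4.1, the new scores in the first process dominate those in the second.

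Add the runs already waiting at the new level, which are the same in both processes, and keep the best up to the next quota. Domination persists, so the construction can be repeated up to level $R$. By independence and the Markov property, each process has the correct law. Every $Y_s$ is at least as large in the first process, which proves (a).

*Proof for arms.* We prove a more general statement that allows some arms to be ignored. Put $r_{R+1}=1$. Given a set $E$ of *eligible* arms, define two operations.

- *Trimming at $k$* removes from $E$ all its level-$k$ arms except the $r_{k+1}$ best.
- *Pulling at $k$* advances all level-$k$ arms of $E$.

Suppose all arms in $E$ have level at least $k$. Consider the procedure that trims at $k$, pulls at $k$, trims at $k+1$, and so on, ending with the trim at $R$. Its payoff is $\sum_{a\in E}u(\theta_a)$ for the final set $E$. Define

$$L_\theta(\ell,x)=\prod_{a=1}^K e^{\theta_ax_a-t_{\ell_a}\psi(\theta_a)},\qquad
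U_k(\ell,x,E)=\sum_\theta L_\theta(\ell,x)\,\mathbb E_\theta[\text{payoff}],$$

where the sum runs over the $K!$ orderings of the parameter list. Define $W_k$ in the same way with the first trim omitted. Both functions are unchanged when the arms are relabeled simultaneously in $\ell$, $x$, and $E$.

We claim that, whenever $i,j\notin E$, $\ell_i=\ell_j=k$, and $x_j\ge x_i$,

$$W_k(\ell,x,E\cup\{j\})\ge W_k(\ell,x,E\cup\{i\}), \tag{3}$$

$$U_k(\ell,x,E\cup\{j\})\ge U_k(\ell,x,E\cup\{i\}). \tag{4}$$

We use backward induction on $k$.

*Step 1: (3) holds at $k=R$.* Let $\theta'$ be $\theta$ with coordinates $i$ and $j$ exchanged. The difference between the two sides is

$$\tfrac12\sum_\theta (L_\theta-L_{\theta'})\bigl(u(\theta_j)-u(\theta_i)\bigr).$$

Every term is nonnegative, because $L_\theta/L_{\theta'}=e^{(\theta_j-\theta_i)(x_j-x_i)}$.

*Step 2: (3) at $k$ implies (4) at $k$.* Use the same tie-breaking order on both sides and write $r=r_{k+1}$. If $r=0$, the trimmed sets coincide. If $E$ has fewer than $r$ arms at level $k$, nothing is removed and (3) applies.

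Otherwise, let $b$ be the $r$-th best level-$k$ arm of $E$. At level $k$, trimming $E\cup\{a\}$ keeps the $r-1$ best arms of $E$ and the better of $a$ and $b$. The latter arm has score $\max\{x_a,x_b\}$. So the two trimmed sets either coincide or differ by one exchange covered by (3).

*Step 3: (4) at $k+1$ implies (3) at $k$.* Let $A$ be the set of level-$k$ arms of $E$. Sampling an ineligible arm does not affect the payoff. We may therefore advance all of $A\cup\{i,j\}$ on both sides. Write $(\ell',x')$ for the result.

Let $g$ be the $c_{k+1}$-fold convolution of $h$. It is log-concave, since convolution preserves log-concavity on $\mathbb R$ and on $\mathbb Z$. The increment of arm $a$ has density $g(y)e^{\theta_ay-c_{k+1}\psi(\theta_a)}$. Its exponential factor is absorbed into $L_\theta(\ell',x')$. Hence the difference in (3) equals

$$\int g(x'_j-x_j)\,g(x'_i-x_i)\prod_{a\in A}g(x'_a-x_a)\,D(x')\,dx',$$

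where

$$D(x')=U_{k+1}(\ell',x',E\cup\{j\})-U_{k+1}(\ell',x',E\cup\{i\}).$$

The integral is over the advanced coordinates, and is a sum in the discrete case. It converges absolutely because $u$ is bounded.

By relabeling invariance, $D$ changes sign when $x'_i$ and $x'_j$ are exchanged. By (4), $D\ge0$ when $x'_j>x'_i$. Folding the integral onto this region replaces its first two factors by

$$g(x'_j-x_j)\,g(x'_i-x_i)-g(x'_i-x_j)\,g(x'_j-x_i).$$

The two pairs of arguments have the same sum, and both arguments of the first pair lie between those of the second. Log-concavity makes the expression nonnegative. This completes the induction.

Finally, the posterior of the ordering after any adaptive history is proportional to $L_\theta(\ell,x)$. Part (a) is therefore (3) with $E=A\cup\{a:\ell_a>k\}$, divided by $\sum_\theta L_\theta$. Part (b) is the case $k=R$ and $E=\emptyset$. ∎

### A.2 Proof of Theorem 5.1

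Condition on the competitor's internal randomness. For a history $\mathsf h$ within the width limits, its *completion* performs stages $1,\dots,R$ with quotas

$$r_k=m_k-M_k(\mathsf h).$$

There are always enough candidates. This is clear for $k=1$. For $k\ge2$, exactly $m_{k-1}-M_k(\mathsf h)\ge r_k$ items are at level $k-1$ when stage $k$ begins.

Let $V(\mathsf h)$ be the conditional expected utility of the completion. For the empty history, this is the expected utility of $\mathrm{Beam}(m)$.

*No move increases $V$ in expectation.* Suppose the competitor advances item $i$ from level $k-1$ to level $k$, producing $\mathsf h'$. Then $r_k\ge1$. The quotas of $\mathsf h'$ equal those of $\mathsf h$, except that $r_k$ is reduced by one.

Use the same tie-breaking orders for both completions. Stages $1,\dots,k-1$ choose only among items at levels at most $k-2$. They are therefore identical in the two completions, and do not use the new score of $i$. So we can postpone the competitor's move until these stages have finished, without changing the outcome.

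At that point, let $A$ consist of the $r_k-1$ best level-$(k-1)$ items other than $i$. Let $j$ be the best level-$(k-1)$ item outside $A$, so $x_j\ge x_i$, possibly with $j=i$. The completion of $\mathsf h$ advances $A\cup\{j\}$. The postponed move together with the completion of $\mathsf h'$ advances $A\cup\{i\}$. All later quotas agree.

Apply Lemma A.1(a), conditionally on the observations and tie-breaking orders so far. Taking expectations gives

$$\mathbb E[V(\mathsf h')\mid\mathsf h]\le V(\mathsf h).$$

*Stopping yields at most $V$.* For runs, completing a history can only increase each $Y_k$. For arms, suppose the competitor recommends an arm $i$ at level $R$. The completion recommends a level-$R$ arm with score at least $x_i$. By Lemma A.1(b) and the tower property, $V(\mathsf h)\ge\mathbb E[u(\theta_i)\mid\mathsf h]$.

The competitor makes at most $\sum_k m_k$ moves. Optional stopping for the bounded supermartingale $V$ proves the theorem. ∎

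### A.3 Proof of Theorem 5.2

The upper bound follows from (1) and Theorem 5.1.

For the lower bound, let $\mathbb P_0$ be the model in which every score is $0$. For $q\in(0,1)$, define $\mathbb P_{k,q}$ as follows. Scores are $0$ before level $k$. At level $k$, a run is solved with probability $q$; otherwise its score stays $0$ forever. This model is monotone.

Fix a policy's randomness. Until it sees a solution, it behaves as under $\mathbb P_0$. By Jensen's inequality,

$$\mathbb P_{k,q}[\text{no solution}]=\mathbb E_0\bigl[(1-q)^{M_k}\bigr]\ge(1-q)^{\mathbb E_0M_k}. \tag{5}$$

An informed policy with budget $n$ achieves failure probability $(1-q)^{\lfloor n/t_k\rfloor}$. Universality thus forces $\mathbb E_0M_k\ge\lfloor n/t_k\rfloor$ for every $k$. The budget is at least $\sum_k c_k\,\mathbb E_0M_k$, which gives the claim. ∎

### A.4 Proof of Theorem 5.3

*Part 1.* After $\mathcal A$ chooses its recommendation, sample that arm until it has $n$ rewards, without changing the choice. At most $\lfloor n/k\rfloor$ other arms have $k$ or more samples. The modified policy therefore fits (2). By Theorem 5.1, the harmonic beam is $n$-universal, and $u(\theta)=\mathbf 1\{\theta\ge z\}$ gives the stated inequality. For a wider or deeper beam, as in Remark 5.4, extend the recommended arm to that beam's last level instead.

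Counting the pairs $(j,k)$ with $j\le K-1$ and $jk\le n$ in two ways gives

$$\sum_{k=1}^n m_k=n+\sum_{j=1}^{K-1}\lfloor n/j\rfloor .$$

The stated bound follows from $\sum_{j\le N}1/j\le1+\ln N$.

*Part 2.* The algorithm samples or recommends at most $n+1$ arms, which we may take to be the first $n+1$ draws. Conditionally on their multiset, these parameters are in uniformly random order. Apply Part 1 and average.

*Part 3.* The upper bound follows from Part 1. For the lower bound, let $\mathcal B$ be $n$-universal with budget $B$. Let it first permute the arms at random. Its error on any labeled instance then equals its error under a random order, so it is at most the random-order error of every budget-$n$ algorithm.

Fix $n$ and $K$, and let $L\to\infty$. In the base instance $\mathbb P_0$, arm $i$ has mean $-L^{2i}$. Sampling each arm once identifies arm $1$ with probability $1-o(1)$. Hence $\mathcal B$ satisfies $\mathbb P_0[\hat\imath=1]=1-o(1)$.

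For $2\le j\le K$, let $\mathbb P_j$ be the instance in which the mean of arm $j$ is changed to $\lambda=L^{2j+1}$. Put

$$n'=n-K,\qquad a_j=\frac{n'}{j}\Bigl(1-\frac2{\sqrt j}\Bigr)-1 .$$

We show that $\mathbb E_0T_j\ge a_j-o(1)$, where $T_j$ is the number of samples $\mathcal B$ takes from arm $j$. This is trivial if $a_j\le0$, so assume $a_j>0$.

Consider the following informed algorithm for $\mathbb P_j$.

1. Sample every arm once and keep the best $j$.
2. Scan the kept arms in turn, using at most $n'$ fresh samples in total. Sample the current arm until its running sum of $(\text{reward}-\lambda/2)$ is at most $-a_j\lambda/2$, then discard it.
3. Recommend the first kept arm that has not been discarded, or an arbitrary arm if there is none.

Under any labeling, it can fail in three ways.

First, the kept arms might not be the true best $j$. These are separated from the rest by a gap of at least $(L-1)\lambda$. This event has probability at most $K^2e^{-(L-1)^2\lambda^2/4}$.

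Second, the best arm might be discarded. Its running sum $S$ has $\mathcal N(\lambda/2,1)$ increments, so $e^{-\lambda S}$ is a mean-one martingale. By the maximal inequality, this event has probability at most $e^{-a_j\lambda^2/2}$.

Third, all $n'$ samples might be spent on the other kept arms, whose means are negative. Remove the last sample of each scanned arm. At least $n'-j$ samples remain, and each arm's remaining running sum exceeds $-a_j\lambda/2$. The noise in these samples therefore sums to at least

$$\frac\lambda2\bigl(n'-j-ja_j\bigr)=\frac{\lambda n'}{\sqrt j}.$$

By Cauchy–Schwarz, the squares of the $n'$ standard normal noise variables sum to at least $\lambda^2n'/j\ge a_j\lambda^2$. For fixed $n'$, this chi-square tail has probability $e^{-(a_j-o(1))\lambda^2/2}$.

Combining the three cases with universality, $\mathcal B$ satisfies

$$\mathbb P_j[\hat\imath=1]\le e^{-(a_j-o(1))\lambda^2/2}.$$

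The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that the sum over arms of expected sample counts times reward divergences is at least the binary divergence $\mathrm{kl}$ between the two probabilities of any observable event. Only arm $j$ differs here, and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. Therefore

$$\mathbb E_0[T_j]\,\frac{\lambda^2(1+1/L)^2}{2}\ \ge\ (1-o(1))\,(a_j-o(1))\,\frac{\lambda^2}2-\ln2 .$$

This proves $\mathbb E_0T_j\ge a_j-o(1)$.

Sum over $j$ and let $L\to\infty$. Since $\sum_{j=2}^K1/j\ge\ln K-\frac12$ and $2\sum_{j\ge2}j^{-3/2}<\frac72$,

$$B\ \ge\ (n-K)(\ln K-4)-K\ \ge\ n(\ln K-5).$$

The last step uses $n\ge K\ln K$. ∎

### A.5 Proof of Theorem 5.5

Under budget $n$, the $i$-th opened run reaches at most level $n-i+1$. Advancing run $i$ to that level for every $i\in[n]$ reveals everything any such policy could see. This costs $n(n+1)/2$.

For the lower bound, let $\mathbb P_0$ give each run a uniform label in $[J]$, which is its score at all positive levels. In model $(k,b)$, runs with label $b$ instead have score $\infty$ from level $k$ onward. These models are Markov.

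For $k\le n$, an informed policy opens up to $n-k+1$ runs and advances the first one with label $b$ to level $k$. It has budget $n$ and succeeds with probability $1-(1-1/J)^{n-k+1}$.

Couple the models through their labels and the policy's randomness. A policy succeeds in model $(k,b)$ exactly when, under $\mathbb P_0$, it takes a run with label $b$ to level $k$. Summing over $b$ shows that a universal policy satisfies

$$\mathbb E_0M_k\ge J\bigl(1-(1-1/J)^{n-k+1}\bigr).$$

Sum over $k\le n$ and let $J\to\infty$. Its budget is at least $n(n+1)/2$. ∎

## B. Proofs from Section 6

### B.1 Proof of Lemma 6.1

Assume the expected time is finite. Let $\tau_i$ be the level of run $i$ when the first solution appears. Conditionally on the other runs and the policy's randomness, $\tau_i$ is a stopping time of run $i$. Thus $\mathbb E\tau_i\ge\mu\,\mathbb P[X_{i,\tau_i}=\infty]$. Summing over $i$ proves the claim. ∎

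### B.2 Comparing Stopping Rules

Attach an independent uniform variable to each score, and order the resulting *keys* lexicographically. A *threshold rule* always starts the run. At prescribed levels, it abandons the run if its key is at most a prescribed threshold.

**Lemma B.1 (Threshold comparison).** Suppose Assumption 4.1 holds. Let $\sigma$ be a threshold rule, $\tau$ a stopping rule, and $\alpha>0$. If $\mathbb P[\sigma\ge k]\ge\alpha\,\mathbb P[\tau\ge k]$ for all $k\in[H]$, then

$$\mathbb P[\sigma\ge k,\ X_k\in U]\ \ge\ \alpha\,\mathbb P[\tau\ge k,\ X_k\in U]$$

for every $k\in[H]$ and every upper set $U$.

*Proof.* For $k=1$, the decision to start is independent of $X_1$, so the claim follows from the hypothesis.

Suppose it holds at $k<H$. Upper sets of keys are nested, so

$$\mathbb P[\sigma\ge k+1,\ X_k\in U]=\min\bigl\{\mathbb P[\sigma\ge k,\ X_k\in U],\ \mathbb P[\sigma\ge k+1]\bigr\}.$$

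Both terms in the minimum are at least $\alpha\,\mathbb P[\tau\ge k+1,\ X_k\in U]$. By the layer-cake formula, this inequality between measures extends from upper sets to nonnegative nondecreasing functions. Apply it to $x\mapsto P_{k+1}(x,U)$ and use the Markov property. ∎

### B.3 Proof of the Upper Bound in Theorem 6.2

**The policy.** Epoch $d=1,2,\dots$ uses fresh runs and the parameters

$$\eta=\tfrac12d^{-1/10},\qquad g=\lceil d^{3/10}\rceil,\qquad n=\lceil2^dd^{-1/2}\rceil,\qquad H=\lceil2^dd^{1/4}\rceil .$$

Let $k_1=1$ and $k_{j+1}=\lceil(1+\eta)k_j\rceil$. Let $J$ be the last index with $k_J\le n$.

1. *Calibration.* For $j=1,\dots,J$, perform $gk_j$ runs up to level $k_j$, applying the thresholds already chosen in this epoch. Set the threshold at level $k_j$ to the $g$-th largest key observed there. If fewer than $g$ runs arrive, impose no threshold at this level.
2. *Main runs.* Perform $2^d$ runs under the resulting threshold rule $\sigma$, each capped at level $H$.

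Choosing thresholds by order statistics is familiar from adaptive multilevel splitting (Cérou & Guyader, 2007).

The policy halts at the first solution. For the analysis, let solved runs continue with score $\infty$, and halt only when a main run reaches level $H$ with that score. This can only increase the time.

**Survival probabilities.** Let $s_j$ be the probability, given the thresholds, that a fresh run passes the first $j$ of them, with $s_0=1$.

In calibration step $j$, give each previously abandoned run the score $-\infty$ and an independent uniform tie-breaker. Conditionally on earlier steps, the $gk_j$ keys are i.i.d. and have no atoms. Their upper-tail probabilities are therefore i.i.d. uniform. Let $\beta_j$ be the $g$-th smallest of these probabilities.

If at least $g$ runs arrive, then $s_j=\beta_j\le s_{j-1}$. Otherwise $s_j=s_{j-1}\le\beta_j$. Consequently,

$$s_j=\min_{i\le j}\beta_i,\qquad \beta_j\sim\mathrm{Beta}(g,\ gk_j-g+1)\ \text{ independently}.$$

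In particular, $\mathbb E\beta_j\le1/k_j$.

Call the epoch *bad* if $\beta_j<(1-\eta)/k_j$ for some $j$. Its probability $\delta_d$ does not depend on the model. A binomial Chernoff bound gives

$$\delta_d\le J\bigl((1-\eta)e^{\eta}\bigr)^g\le Je^{-\eta^2g/2}\longrightarrow0,$$

since $J=O(d^{11/10})$ and $\eta^2g\ge d^{1/10}/4$. If the epoch is not bad, then

$$\mathbb P[\sigma\ge k\mid\text{thresholds}]\ge\frac{1-\eta}{\min\{k,n\}}\qquad\text{for all }k\in[H]. \tag{6}$$

**Cost of a run.** Given the thresholds, the mean length of a main run is at most

$$\bar L=1+\sum_{j<J}(k_{j+1}-k_j)\beta_j+H\beta_J .$$

For integers $k_j\le k<k_{j+1}$, we have $1/k_j\le(1+\eta)/k$. This includes $j=J$ and $k=n$. Hence

$$\mathbb E\bar L\le\Lambda_d:=1+(1+\eta)\bigl(1+\ln n+H/n\bigr)=(1+o(1))\,d\ln2 .$$

Each calibration run also has expected length at most $\Lambda_d$. Their number is at most $gn(1+\eta)/\eta=:\kappa_d2^d$, where $\kappa_d=O(d^{-1/10})$.

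**Success of a main run.** Take any stopping rule $\tau$ with positive success probability. Write $c=\mathbb E\tau$ and $\mathbb P[X_\tau=\infty]=c/\mu'$. Define $\tau'=H$ if $X_{\min\{\tau,H\}}=\infty$, and $\tau'=\min\{\tau,H\}$ otherwise. By Markov's inequality,

$$\mathbb P[\tau'\ge k]\le c\Bigl(\frac1k+\frac1{\mu'}\Bigr),\qquad
\mathbb P[\tau'\ge H,\ X_H=\infty]\ge c\Bigl(\frac1{\mu'}-\frac1H\Bigr).$$

By (6), Lemma B.1 applies to $\tau'$ with $\alpha=(1-\eta)/\bigl(c(1+n/\mu')\bigr)$. Let $\mu'$ approach $\mu$. Unless the epoch is bad, each main run succeeds with probability at least

$$p_d=(1-\eta)\,\frac{(1/\mu-1/H)_+}{1+n/\mu}. \tag{7}$$

**Cost of an epoch.** Put $G_d=\sum_{i=0}^{2^d-1}(1-p_d)^i$. Given the thresholds, the expected cost of the main runs is at most $\bar L\,(G_d+2^d\mathbf 1_{\rm bad})$.

The variable $\bar L$ is nondecreasing in the independent $\beta_j$, while $\mathbf 1_{\rm bad}$ is nonincreasing. By Harris's inequality, such functions are nonpositively correlated, so $\mathbb E[\bar L\mathbf 1_{\rm bad}]\le\Lambda_d\delta_d$.

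Let $f_d$ be the failure probability of epoch $d$, and let $\pi_d=\prod_{d'<d}f_{d'}$ be the probability of reaching it. The total expected time is at most

$$\sum_{d\ge1}\pi_d\,\Lambda_d\bigl[G_d+(\kappa_d+\delta_d)2^d\bigr]. \tag{8}$$

We also have

$$1-f_d\ge(1-\delta_d)\,p_dG_d,\qquad \sum_d\pi_d(1-f_d)\le1. \tag{9}$$

**Summing over epochs.** Put $d_\star=\log_2\mu$, fix $w\ge6$, and let $\mu\to\infty$. Below, $C$ denotes absolute constants. Each term of (8) is at most $C\pi_d\,d\,2^d$.

- *Early epochs, $d<d_\star-w$.* These contribute at most $C2^{-w}\mu\ln\mu$.
- *Middle epochs, $|d-d_\star|\le w$.* Here $n/\mu\to0$ and $\mu/H\to0$. Thus $p_d=(1-o(1))/\mu$ by (7), and $\Lambda_d=(1+o(1))\ln\mu$. By (9), the sum of $\pi_dG_d$ over these epochs is at most $(1+o(1))\mu$. The sum of $(\kappa_d+\delta_d)2^d$ is $o(\mu)$. Their total contribution is at most $(1+o(1))\mu\ln\mu$.
- *Late epochs, $d>d_\star+w$.* For every $d\ge d_\star+5$, equation (7) gives $p_d\ge1/(4(\mu+n))$. Hence $2^dp_d\ge8-o(1)$, and $f_d\le\delta_d+e^{-2^dp_d}\le1/8$ for large $\mu$. It follows that $\pi_d\le8^{-(d-d_\star-6)}$. The late epochs contribute at most $C2^{-w}\mu\ln\mu$.

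The total is at most $(1+C2^{-w}+o(1))\mu\ln\mu$. All estimates depend on the model only through $\mu$. Letting $w\to\infty$ proves the upper bound. ∎

### B.4 Proof of the Lower Bound in Theorem 6.2

For each integer $1\le k<\mu$, take the model $\mathbb P_{k,q}$ of Appendix A.3 with $q=k/\mu$. A stopping rule has mean length at least $k\,\mathbb P[\tau\ge k]$ and success probability $q\,\mathbb P[\tau\ge k]$. The benchmark is therefore exactly $k/q=\mu$, attained by $\tau=k$.

Put

$$\lambda_k=-\ln(1-k/\mu),\qquad Z=\sum_{k<\mu}1/\lambda_k .$$

Choose model $k$ with probability $1/(Z\lambda_k)$. Let $M_k(s)$ count the runs that reach level $k$ within the first $s$ steps under $\mathbb P_0$, so $\sum_kM_k(s)\le s$. As in (5), and by Jensen's inequality, the probability of seeing no solution in $s$ steps is

$$\sum_{k<\mu}\frac{\mathbb E_0\,e^{-\lambda_kM_k(s)}}{Z\lambda_k}\ \ge\ \mathbb E_0\exp\Bigl(-\frac1Z\sum_{k<\mu}M_k(s)\Bigr)\ \ge\ e^{-s/Z}.$$

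Summing over $s\ge0$ shows that the expected time is at least $Z$ in one of these models. Finally, $-\ln(1-q)\le q/(1-q)$ gives

$$Z\ge\sum_{1\le k<\mu}\Bigl(\frac\mu k-1\Bigr)\ge\mu\ln\mu-\mu .$$

This completes the proof of Theorem 6.2. ∎
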